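# The memory cost of training factorized layers in tensor Tucker format

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer factorization is meant to save memory in training as well as in inference. Rank-adaptive methods rest on the hope that a well-performing layer of low Tucker rank, when it exists, can be found with little more memory than it takes to store. We show that this fails for every training method, already for convex losses, and we determine the true cost.

Let a layer have $D$ entries, and let its Tucker format have $\Delta$ parameters. For Lipschitz convex losses, the memory threshold for excess loss $\varepsilon$ is $\min\{\Delta/\varepsilon^2,D\}$ bits, up to one logarithm. Above the threshold, $O(\varepsilon^{-2})$ samples suffice. Below it, exponentially many are needed, even when the unconstrained minimizer has exactly the prescribed low rank. The lower bound is unconditional, and the learner may read each sample in full and compute without limit.

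We also construct polynomial-time computable convex losses on $n\times\dots\times n$ tensors of order $d$ whose expected loss has a unique minimizer, of rank one. Dense stochastic gradient descent finds it in polynomial time, while every learner with $n^{d-\delta}$ bits needs $\exp(n^{\Omega(1)})$ samples.

## 1 Introduction

Trained networks can often be pruned, quantized or factorized with little loss of accuracy. Saving memory during training is harder. Sparse subnetworks are usually identified from a dense run [1], and factorized models often begin with a full-rank warm-up [2].

Dynamical low-rank training aims to remove the dense phase. It was introduced for matrices in [3], and Zangrando, Schotthöfer, Ceruti, Kusch and Tudisco [4] developed it for layers in Tucker format. Their algorithm, TDLRT, stores a core and its factors and adapts the ranks as it goes. They prove that it follows the dense gradient flow when the gradient stays close to the tangent spaces of the Tucker manifold. They take this as evidence that a good low-rank subnetwork will be found if it exists, and they name the existence of such subnetworks as the assumption still to be justified.

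This leaves two questions.

1. Suppose that the dense optimum itself has low Tucker rank. Can some method find it with memory comparable to its size?
2. If not, how much memory is needed?

We answer both for one layer with a convex loss. Our main contributions are:

- We identify the **memory threshold** $\min\{\Delta/\varepsilon^2,D\}$ for general tensor shapes and Tucker ranks. Across it, the sample complexity changes from exponential to that of dense stochastic gradient descent (SGD).
- We give an **explicit exponential separation** between dense and compressed training. The samples have polynomial size, the losses are computable in polynomial time, and the optimum is rank one, sparse and binary up to scale. Nearly dense memory is nevertheless necessary.
- We show that **smoothness and strong convexity do not remove the obstruction**. With condition number $\kappa$, the threshold is $\min\{\kappa\Delta,D\}$.

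### 1.1 Related work

Earlier results differ in the resource they restrict. One line of work restricts the rank or sparsity of the iterates or of the output [5–9]. It studies how much extra rank is needed by thresholding, by local search on the factors, or by efficient algorithms. Such results do not constrain a method that keeps sketches, error buffers or another encoding of its state.

A second line restricts memory in optimization with a first-order or separation oracle [10–12], or in streaming linear prediction [13, 14]. There the solution is an arbitrary vector, and the issue is whether more than linear memory is needed. The information lower bounds of [15] also concern solutions without a short description. Here the solution has a short description, and the memory is below the ambient dimension.

The closest results are memory–sample tradeoffs for structured models [16–19]. In particular, Brown, Bun and Smith [18] show that learning from a nearly minimal number of examples can require far more memory than the final classifier. Dudeja and Hsu [19] prove tradeoffs for tensor PCA. In these works, small memory costs a polynomial factor in samples or passes. Exponential costs are known for parities and related classes [20, 21], but those classes are also hard for statistical-query methods. To our knowledge, no superpolynomial cost was known for a convex problem that SGD solves efficiently and whose solution fits well within the available memory.

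We borrow several tools. The upper bound uses Maurey's sampling argument [22], as does [5]. Hybrid arguments against bounded-memory algorithms appear in [23]. The principle that a short summary of a large random object says little about a random part of it comes from [24, 25]. The explicit losses use the folded Reed–Solomon codes of Guruswami and Rudra [26] and their decoder.

## 2 Training in Tucker format with bounded memory

We consider tensors $W\in\mathbb R^{n_1\times\dots\times n_d}$, $d\ge2$, with the Frobenius norm. Fix a Tucker rank $\rho=(r_1,\dots,r_d)$ with $1\le r_i\le n_i$ and $r_i\le\prod_{j\ne i}r_j$. The rank of every nonzero tensor satisfies these inequalities. A tensor of rank at most $\rho$ can be written as $C\times_{i=1}^dU_i$, where $U_i\in\mathbb R^{n_i\times r_i}$ has orthonormal columns. The dense and factorized parameter counts are

$$D=\prod_i n_i,\qquad \Delta=\prod_i r_i+\sum_i n_ir_i .$$

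Let $\mathcal A_\rho$ be the set of tensors of Tucker rank at most $\rho$ and norm at most one. Unless stated otherwise, constants depend only on $d$.

### 2.1 Problems and learners

A *problem* is a distribution over samples $z$, each of which specifies a convex loss $\ell_z$. The expected loss is $\mathcal L(W)=\mathbb E\,\ell_z(W)$.

A *learner with $S$ bits* has at most $2^S$ states and receives $T\ge1$ independent samples, one at a time. In round $t$ it sees $z_t$ in full. Its next state is an arbitrary measurable function of $t$, its current state, $z_t$ and a random seed. Its output $\widehat W$ is an arbitrary tensor determined by the last state and the seed.

Neither the seed nor the work space within a round is charged. The model therefore includes finite-precision TDLRT with momentum and any number of gradient evaluations on the current loss. It also includes pruning, quantization and sketching methods.

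### 2.2 A training algorithm

The following method stores an average of Tucker tensors.

> **Algorithm 1.** Input: step size $\eta$ and horizon $T$. Set $W_1=0$, and draw $\tau$ uniformly from $\{1,\dots,T\}$. For $t<\tau$:
>
> 1. Take $g_t\in\partial\ell_{z_t}(W_t)$.
> 2. Project $W_t-\eta g_t$ onto $\operatorname{conv}\mathcal A_\rho$. Write the result as the mean of a distribution on $\mathcal A_\rho$.
> 3. Draw $T$ independent tensors from this distribution.
> 4. Store their cores and factors, rounded so that each tensor moves by at most $1/(5T)$. Let $W_{t+1}$ be their average.
>
> Output $W_\tau$.

**Theorem 2.1 (Sufficient memory).** *Let $0<\varepsilon\le1/2$. There is a learner with $\lceil3/\varepsilon^2\rceil$ samples and*

$$O\big(\min\{\Delta/\varepsilon^2,D\}\log(D/\varepsilon)\big)$$

*bits such that $\mathbb E\mathcal L(\widehat W)\le\min_{\mathcal A_\rho}\mathcal L+\varepsilon$ on every problem with $1$-Lipschitz losses.*

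The proof is in Appendix A.

### 2.3 Computational complexity

For matrices, step 2 reduces to an SVD and a convex problem in the singular values. For general tensors we make no claim about its running time. Theorem 2.1 serves to locate the memory threshold in the model where the lower bounds hold.

## 3 Lower bounds and separation from dense training

We first show that Theorem 2.1 is optimal up to its logarithm. We then give the efficiently computable separation and the smooth version. The proofs are in Appendices B–E.

Let $n_*$ be the smallest mode size exceeding $10$, with $n_*=1$ if there is none. For a typical convolutional kernel, $n_*$ is the smaller channel count.

**Theorem 3.1 (Necessary memory).** *There is $c=c(d)>0$ with the following property. Let $0<\varepsilon\le1/256$ and $\omega=\min\{n_*,\varepsilon^{-2/d}\}$. For every learner with $T$ samples and*

$$S\le c\min\{\Delta/\varepsilon^2,\;D\}$$

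*bits, there is a problem with $1$-Lipschitz convex losses such that:*

1. *$\mathcal L$ has a unique minimizer $X$ over all tensors, and $X\in\mathcal A_\rho$;*
2. *$\mathbb P\big(\mathcal L(\widehat W)\le\mathcal L(X)+\varepsilon\big)\le c^{-1}Te^{-c\omega}$.*

An $\varepsilon$-optimal layer can be stored in $O(\Delta\log(D/\varepsilon))$ bits. Finding one thus takes about $\varepsilon^{-2}$ times as much memory as storing it. Once $\varepsilon\le\sqrt{\Delta/D}$, the learner needs a constant number of bits per dense entry.

The samples in Theorem 3.1 are exponentially long. The next theorem removes this feature at a small cost in the memory bound.

**Theorem 3.2 (Explicit separation).** *Fix $d\ge2$ and $0<\delta<1$. There is $\delta'>0$ such that, for all large $n$, there is a family of problems on $\mathbb R^{n\times\dots\times n}$ with the following properties.*

1. *A sample has $\operatorname{poly}(n)$ bits. Its loss is convex and $1$-Lipschitz. On the unit ball, its values and subgradients can be computed to accuracy $\zeta$ in time $\operatorname{poly}(n,\log(1/\zeta))$.*
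2. *The minimizer $X$ has norm one and Tucker rank $(1,\dots,1)$. It has at most $n^\delta$ nonzero entries, all equal. For every $W$,*
$$\mathcal L(W)-\mathcal L(X)\ge\tfrac18n^{-d/2}\|W-X\|.$$
3. *Dense projected SGD achieves $\mathbb E\|\widehat W-X\|\le1/100$ with $O(n^d)$ samples, in polynomial time.*
4. *Every learner with at most $n^{d-\delta}$ bits and at most $\exp(n^{\delta'})$ samples has, on some problem of the family,*
$$\mathbb P\big(\|\widehat W-X\|\le\tfrac12\big)\le\exp(-n^{\delta'}).$$

Here a subgradient of accuracy $\zeta$ satisfies the subgradient inequality on the unit ball up to an additive error $\zeta$. On these problems, dense training followed by truncation succeeds, and no compressed format can replace the dense phase.

**Corollary 3.3 (Smooth losses).** *Let $\kappa\ge2^{16}+1$. Consider problems whose losses are $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradients. The goal is*

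$$\mathbb E\mathcal L(\widehat W)\le\mathcal L(X)+\mu/4$$

*for an unknown $X\in\mathcal A_\rho$ with $\mathbb E\|\nabla\ell_z(X)\|^2\le\kappa\mu^2$.*

*This goal can be met with $O(\kappa)$ samples and $O(\min\{\kappa\Delta,D\}\log(\kappa D))$ bits. With at most $c\min\{\kappa\Delta,D\}$ bits, it requires $c\exp(c\min\{n_*,\kappa^{1/d}\})$ samples. The lower bound holds even when the dense minimizer is within $1/8$ of $X$.*

### 3.1 The construction

All three lower bounds use two kinds of samples. A *hint* $G$ gives a dense direction that is weakly correlated with the optimum $X$. A *list* $Z$ gives a convex set that contains $X$ and exponentially many decoys. The hint is fixed, whereas each list is drawn afresh.

The whole hint singles out $X$ within a list, and SGD uses this automatically. A learner with small memory must compress one sample before it sees the next. We show that either compression destroys the information it needs.

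Formally, we specify:

- a random pair $(X,G)$, where $X\in\mathcal A_\rho$ has norm one and law $\pi$;
- laws $R_X$ for the list $Z$, with mixture $R_0=\int R_X\,d\pi(X)$;
- a tensor $V=V(G)$, and compact convex sets $\mathcal K_Z$ such that $X\in\mathcal K_Z$ almost surely under $R_X$.

In the problem indexed by $(X,G)$, a sample is $G$ with probability $1/2$ and a fresh $Z\sim R_X$ otherwise. The losses are

$$\ell_G(W)=-\tfrac14\langle V,W\rangle,\qquad \ell_Z(W)=\operatorname{dist}(W,\mathcal K_Z).\tag{1}$$

A *summary* is a map with at most $2^S$ values, possibly using independent randomness. We write TV for total variation distance. For parameters $\alpha,\beta>0$ and $0<\gamma\le1$, we require the following.

**(H1)** Every summary $M$ of a list satisfies $\int\operatorname{TV}(M(R_X),M(R_0))\,d\pi(X)\le\alpha^2$.

**(H2)** For every summary $M$ of the hint, and all sets $A_\sigma$ with $\pi(A_\sigma)\le\alpha$, we have $\mathbb P(X\in A_{M(G)})\le\beta$.

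**(H3)** Every ball of radius $1/2$ has $\pi$-measure at most $\alpha$.

**(H4)** With probability at least $1/2$, the pair $(X,G)$ is *good*. This means that $\|V\|\le1$ and that, with probability at least $1/2$ over $Z\sim R_X$,

$$\langle V,X-W\rangle\ge\gamma\|X-W\|\qquad\text{for all }W\in\mathcal K_Z.\tag{2}$$

**Proposition 3.4.** *Assume (H1)–(H4). For every good pair, the losses (1) are convex and $1$-Lipschitz, and*

$$\mathcal L(W)-\mathcal L(X)\ge\tfrac\gamma8\|W-X\|\qquad\text{for all }W.\tag{3}$$

*For every learner with $S$ bits and $T$ samples, there is a good pair on which*

$$\mathbb P\big(\|\widehat W-X\|\le\tfrac12\big)\le2(T+1)(\alpha+\beta).\tag{4}$$

## 4 Discussion and limitations

The existence of a low-rank optimum does not by itself justify training at low-rank cost. A guarantee such as the approximation theorem of [4] needs a further hypothesis, like its tangency condition, whatever algorithm is used. The same holds for pruning and quantization, by Theorem 3.2.

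Our results are worst-case statements, and the losses are constructed for the purpose. They do not say how often the obstruction occurs on natural data. The model is one-pass: a learner that can reread earlier samples for free, or inspect several samples jointly without storing them, is not covered. The sample bound in Theorem 3.1 is large only when both the width and $1/\varepsilon$ are large. It remains open to remove the logarithmic gap, and to obtain the exact threshold with efficiently computable losses.

## A Proof of Theorem 2.1

Fix $X\in\mathcal A_\rho$. The projection does not increase the distance to $X$. The sampled average is unbiased and has variance at most $1/T$. It lies within distance $2$ of $X$, so rounding adds at most $4/(5T)+1/(25T^2)\le1/T$ to the squared distance. Hence

$$\mathbb E\|W_{t+1}-X\|^2\le\mathbb E\|W_t-\eta g_t-X\|^2+2/T.\tag{5}$$

For the analysis, run all $T$ steps. Expand the square, use convexity and $\|g_t\|\le1$, and sum over $t$. This gives

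$$\mathbb E\mathcal L(W_\tau)-\mathcal L(X)\le\frac3{2\eta T}+\frac\eta2 .$$

The right side is at most $\varepsilon$ for $\eta=\varepsilon$ and $T=\lceil3/\varepsilon^2\rceil$.

The state consists of $T\Delta$ numbers in $[-1,1]$. Each entry of a Tucker tensor is a sum of at most $D$ products of $d+1$ such numbers. Thus $O(\log(DT))$ bits per number give the required precision.

If $D<T\Delta$, we instead project onto the unit ball and round the $D$ entries. Inequality (5) still holds. ∎

## B Proof of Proposition 3.4

**The minimizer.** Convexity and the Lipschitz bound are immediate. Fix a good pair and a tensor $W$, and put

$$y=\gamma\|X-W\|-\langle V,X-W\rangle .$$

Suppose that $Z$ satisfies (2), and let $W'$ be the point of $\mathcal K_Z$ nearest to $W$. Then

$$\gamma\|X-W\|\le\langle V,X-W'\rangle+\|W-W'\|\le\langle V,X-W\rangle+2\|W-W'\|.$$

Writing $y_+=\max\{y,0\}$, we obtain

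$$\operatorname{dist}(W,\mathcal K_Z)\ge y_+/2\quad\text{with probability at least }1/2.\tag{6}$$

Since $X\in\mathcal K_Z$ almost surely,

$$\mathcal L(W)-\mathcal L(X)=\tfrac18\langle V,X-W\rangle+\tfrac12\mathbb E\operatorname{dist}(W,\mathcal K_Z)\ge\tfrac18\big(\langle V,X-W\rangle+y\big).$$

This is (3).

**The learner.** Fix its seed and let $(X,G)$ be random. Denote its state after round $t$ by $M_t$. In experiment $E_t$, lists are drawn from $R_0$ in rounds $1,\dots,t$ and from $R_X$ afterwards. Hints are unchanged. Thus $E_0$ is the true experiment.

The experiments $E_{t-1}$ and $E_t$ agree before round $t$. In both, $M_{t-1}$ is a summary of $G$, because all earlier lists are independent of $(X,G)$.

Let $v_\sigma(X)$ be the total variation distance between the laws of the next state when the learner, in round $t$ and state $\sigma$, receives a list from $R_X$ or from $R_0$. By (H1) and Markov's inequality,

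$$\pi\{X:v_\sigma(X)>\alpha\}\le\alpha\qquad\text{for every }\sigma.$$

By (H2), it follows that $\mathbb E\,v_{M_{t-1}}(X)\le\alpha+\beta$. The laws of $(X,G,M_t)$ in the two experiments are therefore within $\alpha+\beta$ in total variation. Later rounds apply the same transition kernels to this triple, so the same bound holds for $(X,G,M_T)$.

In $E_T$, the final state is a summary of $G$. Apply (H2) and (H3) to the balls of radius $1/2$ around the possible outputs. The success probability in $E_T$ is then at most $\beta$, so in $E_0$ it is at most $\beta+T(\alpha+\beta)$.

Finally, average over the seed. Good pairs have probability at least $1/2$, so one of them satisfies (4). ∎

## C Proof of Theorem 3.1

We write $\mathcal N$ for standard Gaussian measure and use two standard estimates. For an $a\times b$ standard Gaussian matrix $H$ and $u\ge0$, each of the events

$$\|H\|_{\rm op}>\sqrt a+\sqrt b+u,\qquad \sigma_{\min}(H)<\sqrt a-\sqrt b-u\quad(a\ge b)$$

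has probability at most $e^{-u^2/2}$ [27]. For a uniform unit vector $x\in\mathbb R^k$ and $\|v\|\le1$, we have $\mathbb P(\langle v,x\rangle\ge1/2)\le e^{-k/8}$ [28].

### C.1 Small sets under random projection

The following lemma will give (H2). It says that a Gaussian matrix is extremely unlikely to have many projections that fall in prescribed small sets.

**Lemma C.1.** *For every $\delta\in(0,1]$ there is $\delta_1\in(0,1]$ with the following property. Let $s\le m\le2w$, and let $U$ be a uniform $m\times s$ matrix with orthonormal columns. Let $A_U\subset\mathbb R^{s\times w}$ be a measurable family with $\mathcal N(A_U)\le e^{-\delta sw}$. For $G\in\mathbb R^{m\times w}$, put $\varphi(G)=\mathbb P_U(U^\top G\in A_U)$. Then the set*

$$\widetilde A=\{G:\ \|G\|_{\rm op}\le4\sqrt w,\ \ \varphi(G)>3e^{-\delta_1m}\}$$

*satisfies $\mathcal N(\widetilde A)\le e^{-\delta_1mw}$.*

*Proof.* Put $\theta=\delta/34$, $\eta=\theta/36$ and $\delta_1=\delta\eta/16$. We have $\int\varphi\,d\mathcal N\le e^{-\delta sw}$. If $s>\eta m$, Markov's inequality at level $e^{-\delta sw/2}$ proves the claim.

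Assume now that $s\le\eta m$, and set $t=\lfloor\eta m/s\rfloor\ge\eta m/(2s)$. Draw independent copies $U_1,\dots,U_t$ of $U$. Let $P_i$ be the orthogonal projector onto the span of the columns of $U_1,\dots,U_{i-1}$. Call $i$ *transversal* if $\|P_iU_i\|_{\rm op}^2\le\theta$.

Write $U_i=H(H^\top H)^{-1/2}$ with $H$ Gaussian, and condition on the earlier frames. Outside an event of probability $2e^{-\eta m/2}$, we have $\|P_iH\|_{\rm op}\le3\sqrt{\eta m}$ and $\sigma_{\min}(H)\ge\sqrt m/2$. These bounds make $i$ transversal.

Let $\mathcal E$ be the event that every $i$ is transversal and satisfies $U_i^\top G\in A_{U_i}$. Since

$$3e^{-\delta_1m}\ge2e^{-\eta m/2}+e^{-\delta sw/8},$$

successive conditioning gives

$$\mathbb P_{U_1,\dots,U_t}(\mathcal E)\ge e^{-\delta swt/8}\qquad\text{for every }G\in\widetilde A.\tag{7}$$

Next fix transversal frames and let $G$ be Gaussian. Condition on $P_iG$, which determines $U_j^\top G$ and $P_jG$ for all $j<i$. Suppose that $\|P_iG\|_{\rm op}\le4\sqrt w$. Then $U_i^\top G$ is Gaussian, and its mean has squared norm at most $16\theta sw$. Its columns are independent with covariance $I-U_i^\top P_iU_i$, whose eigenvalues lie in $[1-\theta,1]$.

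For $v\in[1-\theta,1]$, the density of $N(z,v)$ relative to $N(0,1)$ has second moment

$$(v(2-v))^{-1/2}e^{z^2/(2-v)}\le e^{\theta+z^2}.$$

Diagonalize the covariance and multiply over the $sw$ coordinates. The conditional density of $U_i^\top G$ then has second moment at most $e^{17\theta sw}$. By Cauchy–Schwarz, the conditional probability of $A_{U_i}$ is at most $e^{(17\theta-\delta)sw/2}=e^{-\delta sw/4}$.

The bound $\|G\|_{\rm op}\le4\sqrt w$ implies the same bound for every $P_iG$. Therefore

$$\mathbb P\big(\mathcal E,\ \|G\|_{\rm op}\le4\sqrt w\big)\le e^{-\delta swt/4}.$$

Together with (7), this gives $\mathcal N(\widetilde A)\le e^{-\delta swt/8}\le e^{-\delta_1mw}$. ∎

### C.2 The problem family

We first choose a core shape $(s_1,\dots,s_d)$. If $\prod_ir_i$ is the largest of the $d+1$ terms of $\Delta$, take $s_i=r_i$.

Otherwise, relabel the modes so that $n_1r_1$ is the largest term, and take $s_1=n_1$. Raise $(s_2,\dots,s_d)$ one unit at a time from $(1,\dots,1)$ towards $(r_2,\dots,r_d)$. Stop at the last point where their product is at most $r_1$. Each step at most doubles the product, so it ends at $r_1/2$ or more.

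In both cases, every tensor with a core of this shape has Tucker rank at most $\rho$. The number $k=\prod_is_i$ satisfies

$$k\ge\frac{\Delta}{2(d+1)},\qquad k\ge\tfrac12\max_in_ir_i.\tag{8}$$

In particular, $D\le(2k)^d$ and $\omega\le2k$. We may assume that $k$ is large in terms of $d$, since otherwise the probability bound is trivial for small $c$.

We next choose a block $m_1\times\dots\times m_d$, with $D'=\prod_im_i$ entries. If $D\le k/(256\varepsilon)^2$, take $m_i=n_i$. Otherwise take $m_i=\min\{n_i,as_i\}$, where $a\ge1$ is the largest integer for which $D'\le k/(256\varepsilon)^2$. In the second case $a+1>(256\varepsilon)^{-2/d}$, and increasing $a$ by one multiplies $D'$ by at most $2^d$. Thus, for some $c_1=c_1(d)>0$,

$$c_1\min\{\Delta/\varepsilon^2,D\}\le D'\le\frac{k}{(256\varepsilon)^2},\qquad m_i\ge c_1\omega\ \text{ whenever }m_i>10s_i.\tag{9}$$

Let $G$ be standard Gaussian on this block and zero elsewhere. Let $U_i\in\mathbb R^{m_i\times s_i}$ be independent uniform orthonormal frames, independent of $G$. Define

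$$C=G\times_{i=1}^dU_i^\top,\qquad X=\frac{C\times_{i=1}^dU_i}{\|C\|},\qquad V=\frac G{2\sqrt{D'}}.$$

The core $C$ is standard Gaussian and independent of the frames.

A list $Z=(X_1,\dots,X_N)$ has length $N=\lceil e^{k/64}\rceil$. It contains $X$ at a uniform position $J$. Its other entries, the decoys, are independent with law $\pi$. Let $\mathcal K_Z$ be its convex hull. We take $\alpha=e^{-k/400}$ and $\gamma=16\varepsilon$.

### C.3 Verification of the hypotheses

**(H1).** When $X\sim\pi$, the entries of $Z$ are independent, and $Z$ is independent of $J$. For any summary $M$ of $Z$, the mutual information therefore satisfies

$$I(X;M)\le I(X_J;M\mid J)=\frac1N\sum_jI(X_j;M)\le\frac{I(Z;M)}N\le\frac SN.$$

By Pinsker's inequality, the integral in (H1) is at most $\sqrt{S/N}$. Since $S\le D\le(2k)^d$, this is at most $\alpha^2$ for large $k$.

**(H2).** Fix a summary $M=M(G)$ and sets $A_\sigma$ with $\pi(A_\sigma)\le\alpha$. Put $G_i=G\times_{j\le i}U_j^\top$. This is a standard Gaussian tensor with $D_i\ge k$ entries, where $D_0=D'$ and $D_d=k$.

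A family of sets indexed by $(\sigma,U_1,\dots,U_i)$ is *$\delta$-small at level $i$* if each member has Gaussian measure at most $e^{-\delta D_i}$. In the events below, families are evaluated at $\sigma=M$ and at the actual frames.

Start from the sets of cores $C$ for which $X\in A_\sigma$. By Markov's inequality, these have Gaussian measure at most $\sqrt\alpha$, except for a set of frames of probability at most $\sqrt\alpha$. Replace the exceptional sets by the empty set. Since the frames are independent of $M$, we obtain a $(1/800)$-small family $A^{(d)}$ with

$$\mathbb P(X\in A_M)\le\sqrt\alpha+\mathbb P(G_d\in A^{(d)}).$$

Suppose that $A^{(i)}$ is $\delta$-small. Fix $(\sigma,U_1,\dots,U_{i-1})$, and let $\varphi(G_{i-1})$ be the probability over $U_i$ that $G_i\in A^{(i)}$. The frame $U_i$ is independent of $(G,M,U_1,\dots,U_{i-1})$, so $\mathbb P(G_i\in A^{(i)})=\mathbb E\varphi(G_{i-1})$. There are two cases.

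- If $m_i\le10s_i$, put $A^{(i-1)}=\{\varphi>e^{-\delta D_i/2}\}$. This family is $(\delta/20)$-small by Markov's inequality. Moreover,
$$\mathbb P(G_i\in A^{(i)})\le\mathbb P(G_{i-1}\in A^{(i-1)})+e^{-\delta k/2}.$$
- If $m_i>10s_i$, then $s_i<n_i$, so $s_i\le r_i$. By (8), the mode-$i$ unfolding of $G_{i-1}$ has $w\ge k/s_i\ge m_i/2$ columns. Let $A^{(i-1)}$ be the set given by Lemma C.1. The unfolding has operator norm above $4\sqrt w$ with probability at most $e^{-w/2}$. Hence
$$\mathbb P(G_i\in A^{(i)})\le\mathbb P(G_{i-1}\in A^{(i-1)})+3e^{-\delta_1m_i}+e^{-m_i/4}.$$

After $d$ steps we have a $\delta_0$-small family indexed by $\sigma$ alone, with $\delta_0=\delta_0(d)>0$. A union bound gives

$$\mathbb P(G\in A^{(0)}_M)\le2^Se^{-\delta_0D'}.$$

For small enough $c$, (9) gives $S\le\delta_0D'$, so this probability is at most $e^{-\delta_0D'/4}$. Adding the errors and using (9) proves (H2), with $\beta=c_2^{-1}e^{-c_2\omega}$ for some $c_2=c_2(d)>0$.

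**(H3).** Given the frames, $X$ is uniform on the unit sphere of a $k$-dimensional subspace. If $\|W-X\|\le1/2$, then $W\ne0$ and $\langle W/\|W\|,X\rangle\ge1/2$. This has probability at most $e^{-k/8}\le\alpha$.

**(H4).** For a decoy $X'$, the variable $\langle G,X'\rangle$ is standard Gaussian. Some decoy therefore has $\langle G,X'\rangle>\sqrt k/4$ with probability at most $Ne^{-k/32}$. By the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$ when $k$ is large:

- $\|G\|\le2\sqrt{D'}$;
- $\langle G,X\rangle=\|C\|\ge\sqrt k/2$;
- with conditional probability at least $1/2$ over $Z$, every decoy has $\langle G,X'\rangle\le\sqrt k/4$.

For such a list, let $W\in\mathcal K_Z$ place total weight $\theta$ on the decoys. Then $\|X-W\|\le2\theta$, and (9) gives

$$\langle V,X-W\rangle\ge\frac\theta8\sqrt{k/D'}\ge32\varepsilon\theta\ge\gamma\|X-W\|.$$

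**Conclusion.** By (3), $X$ is the unique minimizer, and excess loss at most $\varepsilon$ forces $\|\widehat W-X\|\le1/2$. The theorem follows from (4). ∎

## D Proof of Theorem 3.2

We replace the random list by a scrambled error-correcting code. We then enlarge its convex hull enough for the decoder to optimize over it. Notation introduced here is local to this appendix.

### D.1 Parameters and samples

Choose a multiple $m$ of $d$ with $d(d+18)/(m+d)<\delta$. For large $n$, choose a prime $p$ between $\frac12n^{d/(m+d)}$ and $n^{d/(m+d)}$. Let $t$ be the largest even integer not exceeding $p^{1/(4m)}$. Put

$$\Sigma=\mathbb F_p^m,\quad q=p^m,\quad \lambda=p^{m-1},\quad B=\Big\lfloor\frac{p-1}{2m}\Big\rfloor,\quad k=2mt,\quad u=p^{m-17}-1.$$

The integer $u$ is even, and $S\le n^{d-\delta}\le u$ for large $n$.

**The code.** Let $\xi$ generate $\mathbb F_p^\times$, and put $y_j=\xi^{2m(j-1)}$ for $j\in[B]$. For a polynomial $g$ over $\mathbb F_p$ of degree less than $k$, define

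$$a_j(g)=\big(g(\xi^iy_j)\big)_{0\le i<m},\qquad b_j(g)=\big(g(\xi^iy_j)\big)_{m\le i<2m}.$$

All $2mB$ evaluation points are distinct. Hence, for uniform $g$, any $t$ of the pairs $(a_j(g),b_j(g))$ are independent and uniform in $\Sigma^2$.

**The hint.** Let $G$ consist of independent uniform tables $G_j:[\lambda]\to\Sigma$, for $j\in[B]$. Draw independent uniform indices $I_j\in[\lambda]$, and put $x_j=G_j(I_j)$. The word $x$ is uniform in $\Sigma^B$.

**The optimum.** Split each symbol as $x_j=(x_{j,1},\dots,x_{j,d})$, with $x_{j,i}\in\mathbb F_p^{m/d}$. Index each mode by $[B]\times\mathbb F_p^{m/d}$, which has at most $n$ elements, and pad with zeros. Define

$$X=v_1\otimes\dots\otimes v_d,\qquad v_i=B^{-1/2}\sum_{j=1}^Be_{(j,x_{j,i})}.$$

This tensor has norm one and $B^d\le n^\delta$ equal nonzero entries. It determines $x$, so we identify $\pi$ with the uniform law on $\Sigma^B$.

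**The lists.** A list is described by tables $Z_j:\Sigma\to\Sigma$, for $j\in[B]$. Its words are

$$w(Z,g)=\big(Z_j(a_j(g))+b_j(g)\big)_{j\in[B]},\qquad\deg g<k.$$

To sample from $R_X$, draw $g$ uniformly, and then draw $Z$ uniformly subject to $w(Z,g)=x$. When $x$ is uniform, $Z$ and $g$ are independent and uniform. In particular, $R_0$ is the uniform law. Both kinds of samples have $\operatorname{poly}(n)$ bits.

**The convex sets.** Represent a word as a $B\times\Sigma$ array whose rows are point masses. Call an array *blurred* if one row is the uniform distribution on some $2\lambda$ symbols and all other rows are point masses. Let $\mathcal P_Z$ be the convex hull of the words of $Z$ and all blurred arrays.

A tensor splits into $B^d$ blocks indexed by $(j_1,\dots,j_d)$, each of which is a function on $\Sigma=(\mathbb F_p^{m/d})^d$. Let $\mathcal K_Z$ consist of the tensors $W$, zero on the padding, for which $B^{d/2}W$ has these properties:

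1. Every block is a probability distribution.
2. For each $i$, the blocks $(j_1,\dots,j_d)$ and $(j_i,\dots,j_i)$ have the same $i$-th marginal.
3. The $B$ diagonal blocks form an array in $\mathcal P_Z$.

Then $X\in\mathcal K_Z$ under $R_X$.

Finally, let the $j$-th diagonal block of $V$ be $(B\lambda)^{-1/2}$ times the indicator of the image of $G_j$. All other blocks are zero, so $\|V\|\le1$.

### D.2 Computing the losses

The next lemma is the Guruswami–Rudra decoder [26]. We include the proof for our parameters.

**Lemma D.1.** *Given sets $\Omega_j\subset\Sigma^2$ with $|\Omega_j|\le2\lambda q$, one can find in time $\operatorname{poly}(p)$ all $g$ of degree less than $k$ such that $(a_j(g),b_j(g))\in\Omega_j$ for every $j$.*

*Proof.* Put $h=\lfloor B/(4mk)\rfloor$. Then $h^{2m}$ is at least a positive constant times $p^{2m-1/2}$. For large $p$,

$$\lfloor B/2\rfloor h^{2m}>2Bp^{2m-1}\ge\sum_j|\Omega_j|.$$

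Linear algebra therefore gives a nonzero polynomial $Q(y,Y_0,\dots,Y_{2m-1})$ that vanishes on every $\{y_j\}\times\Omega_j$. It has degree less than $\lfloor B/2\rfloor$ in $y$ and less than $h$ in each $Y_i$.

For any solution $g$, the polynomial $Q(y,g(y),g(\xi y),\dots,g(\xi^{2m-1}y))$ has $B$ roots and degree less than $B/2+2mhk\le B$. It is therefore zero.

The polynomial $y^{p-1}-\xi$ is irreducible over $\mathbb F_p$ [26]. Modulo this polynomial, $g(y)^p=g(\xi y)$. Hence $g$ is a root of

$$Q\big(y,Y,Y^p,\dots,Y^{p^{2m-1}}\big)$$

in the field $\mathbb F_p[y]/(y^{p-1}-\xi)$. This polynomial in $Y$ is nonzero, because $h\le p$ and $\deg_yQ<p-1$. Its degree is less than $p^{2m}$. Its roots can be found in time polynomial in that degree, the characteristic and the extension degree [29]. Since $k\le p-1$, each root gives at most one candidate $g$, which we test. ∎

We can now maximize a linear function over $\mathcal P_Z$. In row $j$, let $\Lambda_j$ be a set of $2\lambda$ symbols with the largest coefficients. The best blurred array is found by sorting. A word with $w_j\notin\Lambda_j$ is no better than the blurred array obtained by making row $j$ uniform on $\Lambda_j$. All remaining words are found by Lemma D.1, with

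$$\Omega_j=\{(a,b):Z_j(a)+b\in\Lambda_j\}.$$

For rational polytopes whose vertices have polynomial bit size, polynomial-time optimization and separation are equivalent. Either allows a convex quadratic to be minimized to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$ [30].

Thus we can separate over $\mathcal P_Z$. We can also separate over $\mathcal K_Z$, which adds polynomially many explicit constraints. The projection $W'$ of a tensor $W$ onto $\mathcal K_Z$ is therefore computable to any accuracy. This gives the value of the loss. If the distance is at most $\zeta$, then zero is a subgradient of accuracy $\zeta$. If it exceeds $\zeta/2$, we can approximate the gradient $(W-W')/\|W-W'\|$. This proves part 1.

### D.3 Verification of the hypotheses

Put

$$\alpha=2p^{-t/2},\qquad j_0=\lfloor t/(4m)\rfloor,\qquad\beta=6p^{-j_0},\qquad\gamma=n^{-d/2}.$$

Since $S\le u$, any family of at most $2^S$ random variables satisfies

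$$\mathbb E\max_\sigma|F_\sigma|\le\Big(\sum_\sigma\mathbb E F_\sigma^u\Big)^{1/u}\le2\max_\sigma\|F_\sigma\|_{L^u}.\tag{10}$$

**Lemma D.2.** *Let $\varphi:\Sigma^B\to[-1,1]$, and put $F(Z)=\mathbb E_g\varphi(w(Z,g))-\int\varphi\,d\pi$. For uniform $Z$, we have $\|F\|_{L^u}\le3p^{-t}$.*

*Proof.* Take the Hoeffding decomposition $\varphi=\sum_{J\subset[B]}\varphi_J$ under $\pi$, where

$$\varphi_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\,\mathbb E[\varphi\mid x_{J'}].$$

Put $\psi=\varphi-\sum_{|J|<t}\varphi_J$. Since $\|\varphi_J\|_\infty\le2^{|J|}$, we have $\|\psi\|_\infty\le(2B)^t\le p^t$. The conditional expectation of $\psi$ given fewer than $t$ coordinates is zero.

For every fixed $Z$, any $t$ coordinates of $w(Z,g)$ are independent and uniform. Hence $F(Z)=\mathbb E_g\psi(w(Z,g))$, and

$$\mathbb EF^u=\mathbb E_{g_1,\dots,g_u}\,\mathbb E_Z\prod_{i=1}^u\psi(w(Z,g_i)),$$

where the $g_i$ are independent and uniform.

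Say that $i$ *shares* position $j$ with $i'\ne i$ if $a_j(g_i)=a_j(g_{i'})$. At its unshared positions, the word $w(Z,g_i)$ reads table entries that appear nowhere else in the product. If some $i$ shares fewer than $t$ positions, integrating these entries makes the inner expectation zero. Therefore $\mathbb EF^u\le p^{tu}\,\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that every $i$ shares at least $t$ positions.

Suppose that $\mathcal E$ holds. For each $i$, choose $t$ shared positions and one partner at each. Let $H\subset[u]$ be a uniform random subset. Given $i\in H$, the number of chosen positions whose partner lies outside $H$ is distributed symmetrically about $t/2$. So, with probability at least $1/4$, the index $i$ lies in $H$ and shares at least $t/2$ positions with indices outside $H$. Consequently there are sets $H'\subset H$, with $|H'|\ge u/4$, such that every $i\in H'$ has this property.

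Now fix $H'$ and $H$, and condition on the $g_i$ with $i\notin H$. The indices in $H'$ have the property independently. Each has it with probability at most

$$\binom B{t/2}(u/q)^{t/2}\le(Bu/q)^{t/2}\le p^{-8t}.$$

There are at most $3^u$ pairs $(H',H)$, so $\mathbb P(\mathcal E)\le3^up^{-2tu}$. The claim follows. ∎

**(H1).** The integral in (H1) is the total variation distance between the law of $(x,M(Z))$ and the product of its marginals. For suitable functions $\varphi_\sigma$ with values in $[-1,1]$, it equals

$$\tfrac12\mathbb E\Big[\varphi_M(x)-\int\varphi_M\,d\pi\Big].$$

Here $x=w(Z,g)$, and $g$ is independent of $(Z,M)$. The expression thus equals $\frac12\mathbb EF_M(Z)$, where $F_\sigma$ is associated with $\varphi_\sigma$ as in Lemma D.2. By (10), it is at most $3p^{-t}\le\alpha^2$.

**(H2).** Fix a set $A$ with $\pi(A)\le\alpha$, and put $F(G)=\mathbb P(x\in A\mid G)$. Then $\mathbb EF^u$ is the probability that $u$ independent index vectors all read words of $A$ from the same tables.

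Reveal these vectors, and the entries they read, one at a time. Condition on everything revealed so far. The next vector reads an old entry in at least $j_0$ positions with probability at most $(Bu/\lambda)^{j_0}\le p^{-j_0}$. Otherwise its word is uniform on all but fewer than $j_0$ positions. It then lies in $A$ with probability at most

$$q^{j_0}\alpha\le2p^{-t/4}\le2p^{-j_0}.$$

Hence $\|F\|_{L^u}\le3p^{-j_0}$. Applying (10) to the sets $A_\sigma$ gives $\mathbb P(x\in A_M)\le\beta$.

**(H3).** Two possible optima in one ball of radius $1/2$ have inner product at least $1/2$. This inner product is a product of $d$ numbers in $[0,1]$, so their first factors also have inner product at least $1/2$. The components $x_{j,1}$ therefore agree in at least $B/2$ positions. The ball has $\pi$-measure at most $2^Bp^{-B/2}$, which is at most $\alpha$ for large $p$.

**(H4).** Fix any pair $(X,G)$ in the support, and condition on the polynomial $g$ used to sample $Z$. For $g'\ne g$, the equality $a_j(g')=a_j(g)$ holds in fewer than $k/m=2t$ positions. In all other positions, the symbols of $w(Z,g')$ are independent and uniform. Each lies in the image of the corresponding $G_j$ with probability at most $1/p$. Hence, with probability at least $1-p^{k+2t-B}\ge1/2$, every word of $Z$ other than $x$ misses one of these images.

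Fix such a $Z$. Score an array by the total mass that its rows place on the images of the $G_j$. The word $x$ scores $B$, the other words score at most $B-1$, and blurred arrays score at most $B-1/2$.

Let $W\in\mathcal K_Z$. Write the diagonal blocks of $B^{d/2}W$ as a convex combination of words and blurred arrays, with weight $1-\theta$ on $x$. Then

$$\langle V,X-W\rangle\ge\frac\theta{2B^{(d+1)/2}\lambda^{1/2}}.$$

By the marginal constraints and a union bound, every block of $B^{d/2}W$ places mass at least $1-d\theta$ on the entry selected by $X$. Thus $\|X-W\|\le2d\theta$. Finally,

$$4dB^{(d+1)/2}\lambda^{1/2}\le4d(2m)^{-(d+1)/2}p^{(m+d)/2}\le n^{d/2}.$$

This proves (2), so every pair is good.

**Conclusion.** Part 2 follows from (3).

Dense SGD on the unit ball, with step size $T^{-1/2}$ and averaged output, has expected excess loss at most $T^{-1/2}$. Taking $T$ to be a large multiple of $n^d$ gives part 3. Inverse-polynomial accuracy in the subgradients and in the arithmetic suffices for this.

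Finally, $j_0$ is at least a fixed positive power of $n$. Part 4 therefore follows from (4) for small enough $\delta'$. ∎

## E Proof of Corollary 3.3

**Upper bound.** Put $L=\kappa\mu$. A convex function with $L$-Lipschitz gradient satisfies

$$\langle\nabla\ell(W),W-X\rangle\ge\ell(W)-\ell(X)+\frac1{2L}\|\nabla\ell(W)-\nabla\ell(X)\|^2.$$

For $\eta\le1/(2L)$, it follows that

$$\|W-\eta\nabla\ell(W)-X\|^2\le\|W-X\|^2-2\eta\big(\ell(W)-\ell(X)\big)+2\eta^2\|\nabla\ell(X)\|^2.$$

Insert this in (5) and sum over $t$. The expected excess loss is at most $3/(2\eta T)+\eta\kappa\mu^2$. This is at most $\mu/4$ for $\eta=1/(16L)$ and $T=\lceil128\kappa\rceil$. The memory is counted as in Appendix A.

**Lower bound.** Use the family of Appendix C with $\varepsilon=(\kappa-1)^{-1/2}$, so that $\gamma=16\varepsilon$. After rescaling the losses, we may take $\mu=4\varepsilon$. Put $\Lambda=4/\varepsilon$, and replace (1) by

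$$\ell_G(W)=\frac\mu2\|W\|^2-\langle V,W\rangle,\qquad \ell_Z(W)=\frac\mu2\|W\|^2+\frac\Lambda2\operatorname{dist}(W,\mathcal K_Z)^2.$$

These losses are $\mu$-strongly convex, and their gradients are Lipschitz with constant $\mu+\Lambda=\kappa\mu$. For a good pair, $\|\nabla\ell_z(X)\|^2\le4\le\kappa\mu^2$.

By (6), $\mathbb E\operatorname{dist}(W,\mathcal K_Z)^2\ge y_+^2/8$. Also $\frac12(\|W\|^2-1)\ge-\|W-X\|$. Therefore

$$\mathcal L(W)-\mathcal L(X)\ge\Big(\frac\gamma2-\mu\Big)\|W-X\|-\frac y2+\frac\Lambda{32}y_+^2\ge\mu\Big(\|W-X\|-\frac18\Big).$$

In particular, the dense minimizer is within $1/8$ of $X$. An expected excess loss of at most $\mu/4$ forces $\mathbb E\|\widehat W-X\|\le3/8$, and hence $\mathbb P(\|\widehat W-X\|\le1/2)\ge1/4$.

The samples $G$ and $Z$ are unchanged, so (4) still applies. With the values of $\alpha$ and $\beta$ from Appendix C, it gives the stated bound on $T$. ∎
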